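# Group Steiner Approximation Bounds in Terms of the Spread and Crowding of Terminals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Routing a net with k multiport terminals gives rise to the *group Steiner problem*. The best known polynomial-time performance ratio as a function of k is $O(\log^2 k)$, due to Belgi and Nutov. We show that each of the two logarithms is controlled by a local property of the terminals. Let σ be the largest ratio between two nonzero port-to-port distances within one group. Let Δ ≤ k be the largest number of groups of positive diameter that a tree can meet while costing no more than the diameter of any of them. For every undirected graph with n nodes and nonnegative edge costs, we give a deterministic polynomial-time algorithm with performance ratio**

$$O\Big(\log\big(2+\min\{\sigma,\ \Delta/\log n\}\big)\cdot\log\big(2+\min\{\Delta,\ k/\log n\}\big)\Big).$$

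**This is always $O(\log^2 k)$. It is $o(\log^2 k)$ if $\sigma=k^{o(1)}$, if $\Delta=k^{o(1)}$, or if $k\le(\log n)^{1+o(1)}$. For bounded σ the ratio is $O(\log(2+\Delta))$, which is optimal up to a constant factor unless P = NP. For unrestricted groups and $k\ge(\log n)^{1+\Omega(1)}$, the worst-case order remains $\log^2 k$.**

***Index Terms*—Approximation algorithms, group Steiner problem, multiport terminals, routing, Steiner trees.**

## I. Introduction

A terminal in a circuit layout usually offers several equivalent ports, and a router may use any one of them. Reich and Widmayer [20] modeled this freedom as follows.

**The Group Steiner Problem:** given a connected undirected graph $G=(V,E)$ with nonnegative edge costs and nonempty groups $N_1,\dots,N_k\subseteq V$, find a cheapest tree that meets every group.

The nodes of a group are its *ports*. We write $n=|V|\ge2$, $d$ for the shortest-path distance, $OPT$ for the optimal cost, and $D_i$ for the diameter of $N_i$ under $d$. Logarithms are binary. The groups need not be disjoint.

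Helvig, Robins, and Zelikovsky [17] obtained the ratio $2(2+\ln(k/2))\sqrt k$, and Charikar et al. [4] obtained $O(k^\epsilon)$ for every fixed $\epsilon>0$. For groups of at most $N$ ports, Garg, Konjevod, and Ravi [13] achieved $O(\log N\log k)$ on trees. With the embedding of [11], this becomes $O(\log n\log N\log k)$ on general graphs.

Three recent papers avoid the embedding. Chen and Zhu [6] obtained $O(\log^{1+\epsilon}n\log k/(\epsilon\log\log n))$, and Hajiaghayi and Yun [15] obtained $O(\log n\log k)$. Belgi and Nutov [2] then reached $O(\log\min\{n,k\}\log k)$, which is $O(\log^2k)$ for disjoint groups. In quasi-polynomial time, $O(\log^2k/\log\log k)$ is achievable [5], [14]. The ratio $\log^{2-\epsilon}k$ is not achievable unless NP has quasi-polynomial Las Vegas algorithms [16].

These bounds ignore where the ports lie, although layouts suggest two restrictions.

- The ports of one terminal sit on a grid or on the boundary of one module, so their distances span a limited range.
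- A short wire can reach only a limited number of large terminals, however many terminals the net has.

We measure these properties in an arbitrary graph.

**Spread:** the spread of a set of nodes is its diameter divided by the least positive distance between two of its nodes. A set of diameter zero has spread one. We let σ be the largest spread of a group.

**Crowding:** Δ is the maximum, over all trees $T$ in $G$, of the number of groups $N_i$ that meet $T$ and satisfy $D_i>0$ and $D_i\ge cost(T)$. If all diameters are zero, we put $\Delta=1$.

Thus $\Delta\le k$. The spread compares distances only within a group, so different groups may have unrelated diameters, and the edge costs are unrestricted.

Our main result is a deterministic polynomial-time algorithm with ratio

$$O\Big(\log\big(2+\min\{\sigma,\ \Delta/\log n\}\big)\cdot\log\big(2+\min\{\Delta,\ k/\log n\}\big)\Big).\tag{1}$$

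The algorithm is not told σ or Δ. To our knowledge, each of the following consequences is new.

- The ratio is $O(\log^2(2+\Delta))$, independently of $k$ and $n$. For $\Delta=O(\log n)$ it is $O(\log(2+\Delta))$.
- The ratio is $O(\log(2+\sigma)\log k)$. Belgi and Nutov point out that their result does not give the tree bound $O(\log N\log k)$ on general graphs. We obtain that bound whenever $\sigma\le N^{O(1)}$.
- With no assumption on the groups, the ratio is $O(\log^2(2+k/\log n))$. For example, at $k=2^{\sqrt{\log\log n}}\log n$ this is $O(\log\log n)$, where [2] gives $O((\log\log n)^2)$.

We do not lower the order $\log^2k$ when σ, Δ, and $k/\log n$ are all $k^{\Omega(1)}$.

The algorithm first buys a *backbone* that passes near every group. Relative to the backbone, an optimal tree breaks into short blocks of at most Δ groups each. A piece of a block that is shorter by a further factor of about σ cannot meet a group at two different places. Counting groups on such a piece is therefore an additive problem. A block consists of $O(\sigma)$ such pieces, and we assemble them with a loss of $O(\log(2+\sigma))$.

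Several tools come from earlier work. The backbone is a service-constrained tree in the sense of Marathe, Ravi, and Sundaram [19]. Treating groups in order of diameter also underlies the constant-factor algorithm of Elbassioni et al. [10] for group tours in disjoint fat regions. Connecting the single-port groups separately appears in [17], and the greedy accounting is Chvátal's [7].

To assemble pieces we use the history search of Belgi and Nutov [2], which builds on [15]. We also follow their analysis, in which each step earns a fixed credit and may call an additive subroutine. Our contribution is the localization, which lets the geometry of the groups determine both the number of search steps and the size of the greedy sets.

Section II constructs the backbone and the blocks. Section III presents the algorithm and proves (1). Section IV treats the runtime and some special cases. Section V allows groups made of several distant clusters, and Section VI adds a radius bound. The Appendix gives lower bounds.

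## II. Backbones and Short Blocks

We contract all zero-cost edges, so that distinct nodes are at positive distance. This preserves $OPT$, σ, and the diameters, and it does not increase Δ. A tree in the contracted graph expands to a tree of equal cost in the original. The symbol $n$ keeps its original value, and $L=\lceil\log n\rceil$. Fix an optimal tree $T^*$ and a node $r$ on it; the algorithm will try every $r$.

Let $\mathcal C$ be a family of nonempty node sets. Its *backbone* is built as follows.

1) Select the set $\{r\}$.
2) Scan $\mathcal C$ in nondecreasing order of diameter. Select a set if its distance from every previously selected set exceeds its own diameter.
3) Choose one representative from each selected set, and compute a minimum spanning tree of the representatives under $d$. Replace its edges by shortest paths, and let $A$ be a spanning tree of their union.

We write $h(v)$ for the distance from $v$ to the nodes of $A$, and $\delta(X)$ for the set of edges leaving $X$. The next lemma is stated fractionally for use in Section V.

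*Lemma 1:* Every node $v$ of a set $C\in\mathcal C$ satisfies $h(v)\le3\operatorname{diam}(C)$. Moreover, suppose that $x\in\mathbb R_{\ge0}^E$ satisfies $x(\delta(X))\ge1$ whenever $X$ avoids $r$ and contains a member of $\mathcal C$. Then $cost(A)\le12\,cost(x)$, where $cost(x)=\sum_e cost(e)x_e$.

*Proof:* Every $C\in\mathcal C$ is within distance $\operatorname{diam}(C)$ of a selected set of no larger diameter, possibly itself. The first claim follows from the triangle inequality.

The distance between two selected sets exceeds both of their diameters. Their representatives are therefore at most three times that distance apart. Let μ be the weight of a minimum spanning tree on the selected sets, with set distances as weights. Then $cost(A)\le3\mu$, and it suffices to prove $\mu\le4\,cost(x)$.

For $t\ge0$, join two selected sets if their distance is at most $t$, and let $\kappa(t)$ be the number of components. Then

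$$\mu=\int_0^\infty(\kappa(t)-1)\,dt.$$

Identify a component $K$ with the union of its sets, and put $X_K=\{v:d(v,K)\le t/2\}$. For fixed $t$, these sets are disjoint. The $\kappa(t)-1$ of them that avoid $r$ satisfy $x(\delta(X_K))\ge1$.

Let $g(v)$ be the distance from $v$ to the union of all selected sets. If $v\in X_K$, then $g(v)=d(v,K)$. Hence an edge $e$ can leave $X_K$ from its end $v$ only if

$$g(v)\le t/2<g(v)+cost(e).$$

For each of the two ends of $e$, this confines $t$ to an interval of length $2\,cost(e)$, and each $t$ gives at most one such $K$. Integrating yields $\mu\le4\,cost(x)$. □

We next cut a traversal of $T^*$ into parts whose lengths are proportional to their distances from the backbone.

*Lemma 2:* Let $A$ be a tree containing $r$, with distance function $h$. Let $\mathcal W$ be a family of sets, each with a marked node $p$ on $T^*$ such that $0<h(p)\le3\operatorname{diam}(C)$, where $C$ is the set in question. Then $\mathcal W$ can be partitioned into *blocks* $W_j$, with start nodes $y_j$ on $T^*$ and heights $h_j=h(y_j)>0$, such that

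1) $\sum_j h_j\le8\cdot OPT$;
2) some walk from $y_j$ of length at most $h_j/4$ visits the marked nodes of all sets in $W_j$; and
3) every set in $W_j$ has diameter at least $h_j/4$.

*Proof:* Traverse the doubled tree $T^*$ from $r$ at unit speed, during the time interval $[0,2\cdot OPT]$. The time of a set is the time of the first visit to its marked node.

Take an unassigned set of earliest time $t$, and let $y_j$ be its marked node. Let $W_j$ consist of all unassigned sets with times in the window $[t,t+h_j/4]$. Repeat until all sets are assigned. Property 2) is immediate.

The traversal returns to $r\in A$, so $h_j\le2\cdot OPT-t$. The windows are thus disjoint subintervals of $[0,2\cdot OPT]$, which proves 1).

Finally, a marked node $p$ in the window has $h(p)\ge h_j-h_j/4$. Its set has diameter at least $h(p)/3\ge h_j/4$, which proves 3). □

For $OPT>0$, define an averaged form of the crowding by

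$$\bar\Delta=\sum_{i=1}^k\min\{1,\ D_i/OPT\}\le k.$$

*Theorem 1:* The backbone $A$ of the family of all groups costs at most $12\cdot OPT$. The groups that it misses can be partitioned into blocks with properties 1)–3) of Lemma 2. These blocks also satisfy $|W_j|\le\Delta$ and, if $OPT>0$,

$$\sum_j h_j|W_j|\le4\bar\Delta\cdot OPT.$$

*Proof:* Apply Lemma 1 with $x$ the incidence vector of $T^*$. In each missed group, mark a port on $T^*$ and apply Lemma 2.

The walk of block $j$ contains a tree of cost at most $h_j/4$ that meets all groups in $W_j$. Their diameters are at least $h_j/4>0$, so $|W_j|\le\Delta$.

Also $h_j\le d(y_j,r)\le OPT$. Thus $h_j\le4\min\{D_i,OPT\}$ for every $N_i\in W_j$, and summing over the groups gives the last claim. □

## III. An Algorithm with Local Guarantees

Theorem 1 reduces the problem to covering groups by short trees attached to the backbone. These trees are found by a procedure SEARCH$(y,\ell,\mathcal M,m)$, which we specify below. It returns a tree through $y$ of cost at most $9\ell$ that meets many sets of a family $\mathcal M$ of *targets*. The integer $m$ bounds how often a target can be counted within a small ball.

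> **Local Group Steiner Algorithm**
>
> **Input:** A graph $G$ and groups $N_1,\dots,N_k$.
> **Output:** A tree that meets every group.
>
> **For** each node $r$ **do**
>
> 1. Buy the backbone $A$ of all groups. Mark the groups that it meets as covered.
> 2. **While** more than $L$ groups are uncovered **do**
>    - For each $y\notin A$, let $\ell=h(y)/4$, and let $\mathcal M$ be the uncovered groups of diameter at least $\ell$. Put $T_y=\text{SEARCH}(y,\ell,\mathcal M,1)$.
>    - The *price* of $T_y$ is $4h(y)$ divided by the number of uncovered groups that it meets.
>    - Buy a tree $T_y$ of least price, and a shortest path from $y$ to $A$. Mark the groups met by $T_y$ as covered.
> 3. Buy a cheapest tree through $r$ that meets the remaining groups.
> 4. Record a spanning tree of the union of all purchases.
>
> **Output** the cheapest recorded tree.

A purchase in Step 2 costs at most $h(y)+9h(y)/4\le4h(y)$. Some price is finite, because $y$ can be a port of an uncovered group.

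We build SEARCH from single steps. A step handles a piece that either involves few targets or lies in a ball where no target occurs often.

*Lemma 3:* There is a deterministic procedure STEP with the following properties. Its input is a node $v$, a radius $\rho>0$, at most $k$ targets with integer weights in $[0,M]$, and positive integers $u$ and $m$. Its time is polynomial in the input size, $M$, $u$, and $m$.

It either fails or returns a tree through $v$, of cost at most $3\rho$, that meets targets of total weight at least $u$.

It does not fail if some walk from $v$ of length at most ρ meets a family $\mathcal S$ of targets of total weight at least $mu$, and one of the following holds:

(a) $|\mathcal S|\le L$; or

(b) the ball of radius ρ around $v$ contains at most $m$ nodes of each target.

*Proof:* We run two methods and check their outputs, returning the first tree with the required cost and weight.

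For (a), we use color coding [1]. In time $2^{O(L)}\operatorname{poly}(k)$, one can construct colorings of the targets with $L$ colors such that every family of at most $L$ targets gets distinct colors in some coloring.

Fix a coloring. Consider sequences of pairs (target, node in that target) in which the targets have distinct colors. The length of such a sequence is that of a shortest walk from $v$ through its nodes in order. For each color set, last node, and total weight, we compute the least length by dynamic programming on the last pair. There are at most $2^Ln(LM+1)$ entries.

Distinct colors imply distinct targets. Under (a), some entry therefore has length at most ρ and weight at least $u$, and it yields the required tree.

For (b), take the subgraph induced by the ball. Give each node the total weight of the targets containing it. The assumed walk stays in the ball, and its distinct nodes have weight at least $mu$.

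We seek a cheap tree through $v$ of node weight at least $mu$. Garg's algorithm [12] finds, in polynomial time, a tree with at least a prescribed number of nodes whose cost is within three times the minimum. We reduce to that problem in two steps.

- To force $v$ into the tree, add $\Omega+1$ to both its weight and the quota, where Ω is the total node weight.
- Attach $n+1$ zero-cost leaves to each node for each unit of its weight, and ask for $n+1$ times the quota in nodes.

There are at most $n$ original nodes, so any tree with that many nodes reaches the quota. Conversely, any tree that reaches the quota extends at no cost to that many nodes.

We thus obtain a tree through $v$ of cost at most $3\rho$ and original node weight at least $mu$. Under (b), each target is counted at most $m$ times, so the targets met have weight at least $u$. □

To join steps we use the following result. A set of *legal* words contains the empty word and is closed under prefixes. It is given by a rule that lists the legal next letters of each legal word. For two words of equal length, let $\operatorname{div}(\pi,\pi')$ be that length minus the length of their longest common prefix.

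*Lemma 4 (Belgi and Nutov [2, Lemma 6]):* Let $S\ge2$ be a power of two. One can deterministically construct a graph with layers $0,\dots,S$ and the following properties. The time is polynomial in $S$, the alphabet size, and the time to evaluate the rule.

1) Each state in layer $t$ stores a legal word of length $t$. The initial state stores the empty word.
2) A state storing π in layer $t<S$ has one transition for each letter $z$ such that $\pi z$ is legal, and no others. The transition leads to a state in layer $t+1$ whose word $\pi'$ ends in $z$.
3) Along every path from the initial state, the sum of $1+\operatorname{div}(\pi z,\pi')$ over its transitions is at most $\lambda S$. Here $\lambda=O(\log S)$ is known and does not depend on the alphabet size.

We take λ to be an integer.

*Lemma 5:* Let $\ell>0$ and $1\le m\le n$, and let $\mathcal M$ have at most $k$ targets. Suppose that, for some $\sigma\ge1$, every ball of radius less than $\ell/(2\sigma)$ contains at most $m$ nodes of each target. Define

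$$\alpha(w)=C_0\big(m+\log(2+\min\{\sigma,\ w/L\})\big),$$

where $C_0$ is a suitable absolute constant.

There is a deterministic polynomial-time procedure SEARCH$(y,\ell,\mathcal M,m)$, not given σ, that returns a tree through $y$ of cost at most $9\ell$. If some walk from $y$ of length at most $\ell$ meets at least $w\ge1$ targets, then this tree meets at least $w/\alpha(w)$ targets.

*Proof:* The procedure tries every $w\in\{1,\dots,k\}$ and every power of two $s$ with $1\le s\le2k$. For each pair it sets

$$\rho=\ell/s,\qquad S=2s,\qquad M=(\lambda+m+1)S,$$

where λ is the value in Lemma 4 for $S$. Each target receives $M$ *tokens*.

*The rule.* A letter is a pair $(v,j)$ with $v\in V$ and $j\in\{0,\dots,3s\}$. We regard the empty word as ending in $(y,0)$. Every letter of a legal word will claim $w$ tokens.

After a legal word ending in $(v',j')$, the letter $(v,j)$ is legal if both of the following hold.

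- $d(v',v)\le(j-j')\rho$.
- STEP succeeds at $v$ with radius ρ and parameters $u=w$ and $m$, when the weight of a target is its number of unclaimed tokens.

The new letter then claims $w$ unclaimed tokens from the targets met by the returned tree, in a fixed order. The tree and the claims of a letter depend only on the word up to that letter. The rule can therefore be evaluated in polynomial time by replaying the word.

*The output.* Apply Lemma 4. For a word stored in layer $S$, join $y$ and the nodes of its letters in order by shortest paths. Add the $S$ trees returned by STEP, and take a spanning tree of the union.

The paths cost at most $3s\rho=3\ell$ in total, and the trees cost at most $3\rho S=6\ell$. The word claims $Sw$ tokens, so the resulting tree meets at least

$$Sw/M=w/(\lambda+m+1)\tag{2}$$

targets. Among all such trees over all trials, together with the one-node tree $\{y\}$, SEARCH returns one that meets the most targets.

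*The comparison walk.* Fix a walk as in the statement. Choose $w$ targets that it meets, and one visit to each. Let $s$ be the least power of two such that $s>2\sigma$ or $s\ge w/L$. Then

$$s\le\max\{1,\ 2\min\{2\sigma,\ w/L\}\}\le2k.$$

For this $s$ we have $\lambda+m+1\le\alpha(w)$. By (2), it remains to show that layer $S$ is reached in the trial $(w,s)$.

Parametrize the walk by length, and divide $[0,\ell]$ into $s$ intervals of length ρ. We split the chosen visits into nonempty *batches* of consecutive visits, each lying within one interval.

- If $s>2\sigma$, all visits in an interval form one batch. Since $\rho<\ell/(2\sigma)$, condition (b) of Lemma 3 holds at every node.
- Otherwise $s\ge w/L$, and we split each interval's visits into as few batches of size at most $L$ as possible. Condition (a) holds for each batch, and there are at most $s+w/L\le2s$ batches.

In either case there are at most $S$ batches. Number them $1,2,\dots$ in time order. Let $v_a$ and $t_a$ be the node and time of the first visit in batch $a$, and put $v_0=y$ and $t_0=0$. Define

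$$j_a=\lfloor t_a/\rho\rfloor+a\le3s.$$

For $a'\le a$,

$$d(v_{a'},v_a)\le t_a-t_{a'}\le(j_a-j_{a'})\rho.\tag{3}$$

*A path through the layers.* Start at the initial state with $a=1$. If $(v_a,j_a)$ is legal after the stored word, follow its transition and keep $a$ unchanged. Otherwise discard batch $a$ and increase $a$ by one. Stop upon reaching layer $S$ or discarding the last batch.

Transitions preserve the appended letter, so the stored word always ends in $(v_{a'},j_{a'})$ for some $a'\le a$. By (3), the distance condition of the rule always holds. Hence a batch is discarded only when STEP fails. All visits of that batch lie on a walk from $v_a$ of length at most ρ. By Lemma 3, its targets have fewer than $mw$ unclaimed tokens at that moment.

Let Φ count the tokens that belong to targets in undiscarded batches and are not claimed by the stored word. Initially $\Phi=Mw$. Discarding a batch lowers Φ by at most $mw$.

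Now consider a transition from π through $\pi z$ to $\pi'$. Appending $z$ lowers Φ by at most $w$. Deleting letters back to the longest common prefix of $\pi z$ and $\pi'$ can only raise Φ. Appending the remaining letters of $\pi'$ lowers it by at most $w\operatorname{div}(\pi z,\pi')$. By Lemma 4, all transitions together lower Φ by at most $\lambda Sw$.

If all batches were discarded, Φ would end at zero. This would give

$$Mw\le mSw+\lambda Sw,$$

contrary to the choice of $M$. The path therefore reaches layer $S$. □

Theorem 1 and Lemma 5 now give the main result.

*Theorem 2:* On every instance, the Local Group Steiner Algorithm has performance ratio

$$O\Big(\log\big(2+\min\{\sigma,\ \Delta/\log n\}\big)\cdot\log\big(2+\min\{\Delta,\ k/\log n\}\big)\Big).$$

If $OPT>0$, its ratio is also $O\big(\log(2+\min\{\sigma,\bar\Delta\})\cdot\log(2+\bar\Delta)\big)$.

*Proof:* Consider a run with $r$ on $T^*$. Steps 1 and 3 cost at most $13\cdot OPT$ together. Let $Z$ be the cost of Step 2, and take the blocks of Theorem 1.

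We first check the hypothesis of Lemma 5. Two distinct nodes in a ball of radius less than $\ell/(2\sigma)$ are less than $\ell/\sigma$ apart. Distinct ports of a group with $D_i\ge\ell$ are at least $D_i/\sigma\ge\ell/\sigma$ apart. The hypothesis therefore holds with $m=1$ in every call.

Suppose that at least $w\ge1$ groups of $W_j$ are uncovered at the start of an iteration. By property 3), they are targets in the call at $y_j$. By property 2), a walk from $y_j$ of length at most $h_j/4$ meets them. Lemma 5 shows that the price paid in this iteration is at most

$$4h_j\,\alpha(w)/w.\tag{4}$$

Charge the price of each iteration to every group that it newly covers. These charges pay for $Z$. List the groups of $W_j$ in the order in which they are covered, with those left for Step 3 last. If the $w$th group from the end is charged, its charge is at most (4). Since α is nondecreasing,

$$Z\le4\sum_j h_j\,\alpha(|W_j|)\,(1+\ln|W_j|).\tag{5}$$

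As $|W_j|\le\Delta$ and $\sum_jh_j\le8\cdot OPT$, we obtain

$$Z\le32\,\alpha(\Delta)(1+\ln\Delta)\cdot OPT.\tag{6}$$

For a second bound, suppose that $U$ groups are uncovered, of which $w_j$ lie in $W_j$. Then $\sum_jw_j=U$, so some block with $w_j\ge1$ has $h_j/w_j\le8\cdot OPT/U$. By (4), an iteration that lowers $U$ to $U'$ costs at most

$$32\,\alpha(\Delta)\,\frac{U-U'}{U}\cdot OPT.$$

The fraction is at most one in the last iteration. In every other iteration it is at most $\ln(U/U')$, and $U'>L$. Thus $Z=0$ if $k\le L$, and otherwise

$$Z\le32\,\alpha(\Delta)\big(1+\ln(k/L)\big)\cdot OPT.\tag{7}$$

Inequalities (6) and (7) prove the first claim.

For the second claim, we may assume $\bar\Delta>0$, since otherwise there are no blocks. Put $\varphi(x)=\log(2+\min\{\sigma,x\})\log(2+x)$. Multiplying $x$ by $z\ge1$ multiplies each factor by at most $1+\log z$, and $(1+\log z)^2\le3z$. Hence

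$$\varphi(x)\le\varphi(\bar\Delta)\,(1+3x/\bar\Delta)\qquad\text{for all }x\ge0.$$

By (5), $Z=O\big(\sum_jh_j\varphi(|W_j|)\big)$. Theorem 1 bounds this sum by $20\,\varphi(\bar\Delta)\cdot OPT$. □

## IV. Runtime and Special Cases

*Theorem 3:* The Local Group Steiner Algorithm is deterministic and runs in polynomial time for all values of σ and Δ.

*Proof:* For each root, the algorithm builds one backbone and calls SEARCH at most $nk$ times.

Step 3 uses the dynamic program of Dreyfus and Wagner [9]. Let $f(I,v)$ be the least cost of a tree through $v$ that meets the groups indexed by $I$. Then $f(\{i\},v)=d(v,N_i)$, and for $|I|\ge2$,

$$f(I,v)=\min_{v'\in V,\ \emptyset\ne J\subsetneq I}\big(d(v,v')+f(J,v')+f(I\setminus J,v')\big).$$

For at most $L$ groups, this takes $O(3^Ln^2)=n^{O(1)}$ operations. □

The exponent inherited from Lemma 4 is large, and we make no claim about practical speed.

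Groups of diameter zero contribute to neither σ nor Δ. In particular, Δ never exceeds the number of groups with at least two ports, or one if there are none. Theorem 2 thus includes, up to constants, the refinement for single-port groups in [17]. Two further cases arise in routing.

*Corollary 1:* Suppose that every edge costs at least one, every group has diameter at most $D\ge1$, and every node belongs to at most $f$ groups. Then the ratio is $O(\log(2+D)\log(2+fD))$. For disjoint groups, it is $O(\log^2(2+D))$.

*Proof:* We have $\sigma\le D$. A tree of cost at most $D$ has at most $D+1$ nodes, so $\Delta\le f(D+1)$. □

*Corollary 2:* Suppose that the nodes are points in the plane and that $d$ is the rectilinear distance. Enclose each group in a smallest axis-parallel square. If no point lies in more than $p$ of these squares, then the ratio is $O(\log^2(2+p))$.

*Proof:* Consider a tree $T$ and the groups that it counts in the definition of Δ. Let $D>0$ be their least diameter. Since $cost(T)\le D$, the nodes of $T$ lie in a square $Q$ of side $D$.

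The square of each counted group has side at least $D/2$ and contains a point of $Q$. It therefore contains a square of side $D/2$ inside the square of side $2D$ concentric with $Q$. Comparing areas gives $\Delta\le16p$. □

## V. Instances with Scattered Groups

A single distant port can make the spread of a group very large. We now show that a group may consist of several clusters, placed arbitrarily, with only an additive increase in the first factor of the ratio.

*Theorem 4:* Suppose that each group is given as a union of at most $c$ nonempty clusters, each of spread at most σ. Then a deterministic polynomial-time algorithm has ratio

$$O\big((c+\log(2+\sigma))\cdot\log(2k)\big).$$

*Proof:* After removing redundant clusters, we may assume $c\le n$. The case $OPT=0$ is detected directly after contraction.

Otherwise, we try all roots $r$ and all budgets $B$ obtained by doubling the least edge cost until it exceeds the total edge cost. We keep the cheapest result. Consider a trial with $r$ on $T^*$ and $OPT\le B\le2\cdot OPT$.

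The algorithm works in rounds. Let $U$ be the number of uncovered groups at the start of a round. We solve the following prize-collecting program, in the manner of [3]. It has a variable $z_C$ for each cluster of each uncovered group.

$$\begin{aligned}\text{minimize}\quad&cost(x)+\frac{4B}{U}\sum_C(1-z_C)\\ \text{subject to}\quad&x(\delta(X))\ge z_C\quad\text{whenever }C\subseteq X\subseteq V\setminus\{r\},\\ &x\ge0,\qquad0\le z\le1.\end{aligned}$$

Its constraints can be separated by minimum cuts, so it is solvable in polynomial time. Let $(x,z)$ be optimal. Comparison with the zero solution gives $cost(x)\le4cB$.

Call a cluster *heavy* if $z_C\ge1/2$. We buy the backbone $A$ of the heavy clusters and mark the groups that it meets as covered. Lemma 1, applied to $2x$, gives $cost(A)\le96cB$.

For the analysis, mark a port on $T^*$ in each of the $U$ groups, and choose a cluster of that group containing it. Adding the incidence vector of $T^*$ to $x$ allows all chosen variables $z_C$ to be raised to one. By optimality,

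$$\frac{4B}{U}\sum_{\text{chosen }C}(1-z_C)\le B.$$

Hence at least $U/2$ chosen clusters are heavy. Apply Lemma 2 to those whose groups are still uncovered.

We now run the iterations of Step 2 until at least $U/4$ groups have been covered in this round, with one change. In the call at $y$, the target for an uncovered group is the union of its clusters of diameter at least $\ell=h(y)/4$. A ball of radius less than $\ell/(2\sigma)$ contains at most one node of each such cluster. Lemma 5 thus applies with $m=c$, and its loss is at most some $\alpha^*=O(c+\log(2+\sigma))$.

Before each iteration, at least $U/4$ groups represented in the blocks are uncovered. As in the proof of Theorem 2, some tree then has price at most

$$4\alpha^*\cdot\frac{8\cdot OPT}{U/4}=\frac{128\,\alpha^*\cdot OPT}{U}.$$

At most $U$ groups are charged, so the round costs $O(c+\alpha^*)\cdot OPT$. After $O(\log(2k))$ rounds, all groups are covered. Every purchase is connected to $r$, and we return a spanning tree of their union. In every trial, each iteration covers a new group, so the running time is polynomial. □

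## VI. Trees of Bounded Radius

Let a source $v_0$ and a bound $R$ be given. Suppose that some tree through $v_0$ reaches every group by a tree path of length at most $R$, and let $OPT_R$ be the least cost of such a tree.

Remove from each group the ports farther than $R$ from $v_0$, and add the group $\{v_0\}$. These changes increase neither σ nor Δ, and the new optimum is at most $OPT_R$. Run the algorithm of Section III, and choose one reached port from each group.

Next apply the algorithm of Khuller, Raghavachari, and Young [18] to $v_0$ and the chosen ports under $d$. For any $\epsilon>0$, it gives a spanning tree of at most $1+2/\epsilon$ times the minimum weight, in which distances from $v_0$ grow by a factor of at most $1+\epsilon$. Expand its edges into paths, and take a shortest-path tree of their union from $v_0$.

The result reaches every group within distance $(1+\epsilon)R$. Its cost is at most $(1+2/\epsilon)\cdot OPT_R$ times a ratio of order (1).

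## VII. Conclusion

We have localized both logarithms in the $O(\log^2k)$ bound for the group Steiner problem. The covering loss is governed by the crowding Δ. The loss from searching across distance scales is governed by the smaller of Δ and the spread σ of a single group.

Two questions are not settled here. The first is whether $O(\log N\log k)$ is achievable in polynomial time for groups of size $N$ and arbitrary spread. The second is whether $o(\log^2k)$ is achievable in polynomial time on all instances.

## Appendix: Hardness in Terms of the Crowding

The following consequences of known results limit any further improvement in the dependence on Δ.

*Theorem 5:*

1) For every sufficiently large constant $b$, it is NP-hard to achieve ratio $\ln b-O(\ln\ln b)$ on instances with $\sigma=1$ and $\Delta\le2b$.
2) For every fixed $\epsilon>0$, no polynomial-time algorithm has ratio $O(\log^{2-\epsilon}(2+\Delta))$ on all instances, unless NP has quasi-polynomial Las Vegas algorithms.

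*Proof:* For 1), Trevisan [21] proved the stated hardness for set cover with sets of size at most $b$. See also [8] for sets of unrestricted size.

Given such an instance, form a star with unit edges and one leaf for each set. Each element defines the group of leaves whose sets contain it. The center forms one more group. Feasible trees correspond to set covers of the same cost.

Any two distinct ports of a group are at distance two, so $\sigma=1$. A tree of cost at most two contains at most two leaves, so $\Delta\le2b$.

For 2), recall that $\Delta\le k$. Such an algorithm would contradict the $\log^{2-\epsilon/2}k$ hardness of Halperin and Krauthgamer [16]. □
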